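\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\chop}{\mathbin{{}^\frown}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Sb}{\mathit{Sb}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Val}{\mathbb{V}}
\newcommand{\Mach}{\mathcal{M}}
\newcommand{\Chk}{\mathcal{C}}
\newcommand{\Rel}{\mathcal{R}}

\begin{document}

\title{Alignment of Trace Formulas\\ by Lengthening Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Alignment of Trace Formulas by Lengthening Is Undecidable}
\institute{}
\maketitle

\begin{abstract}
The sequent calculus of Heidler and H\"ahnle for trace formula implication compares two least fixed points by an induction in lockstep. It prepares this step by \emph{lengthening}, that is, by substituting each fixed point body into itself a number of times. We show that it is undecidable whether suitable numbers exist. This holds for chop formulas over the identity relation with at most two recursive occurrences per disjunct, although implication between chop formulas over the identity is decidable. It also holds for tail-recursive formulas over the identity and one assignment. On the latter fragment validity is inclusion of regular languages, yet derivability in the base calculus, whose cuts are restricted to state predicates, is undecidable. As a by-product, it is undecidable whether two finite binary languages have a common power. Over the same relations, the lengthening problem is decidable for chop formulas with at most one recursive occurrence per disjunct, and solvable in polynomial time for tail-recursive formulas with a deterministic succedent.
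\keywords{Trace logic \and Fixed point induction \and Finite languages}
\end{abstract}

\section{Introduction}

A common way to compare two recursive definitions is to assume that their recursive calls are related and to show that their bodies are then related as well. The argument needs both definitions to recurse at the same moments. When they do not, one inlines calls until they do. Regression verification uses this technique for recursive functions~\cite{SV16,SS22}.

Heidler and H\"ahnle~\cite{HH} built the technique into a sequent calculus for the trace logic of Gurov and H\"ahnle~\cite{GH}. Their rule \texttt{FPI} derives $\mu X.\Phi\vdash\mu Y.\Psi$ by comparing the bodies $\Phi$ and $\Psi$. Their \emph{lengthening} rules first replace the bodies by iterates $\Phi^m$ and $\Psi^n$, where $m$ and $n$ are left to the user. Lengthening does not always succeed, so they add a rule \texttt{SYNC} for \emph{chop formulas}, which are bodies built from one relation, one recursion variable, chop and disjunction. A proof search procedure therefore faces the following question: \emph{Can one tell from two bodies whether some amount of lengthening will align them?}

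We study the question for bodies without state predicates, over relations such as the identity and the assignment $x:=x+1$. Arithmetic plays no role there, and implication is decidable in both fragments that we consider. One might expect the right amount of lengthening to be a least common multiple of some periods. In fact it has no computable bound. Our results are:
\begin{enumerate}
\item Alignment is undecidable for \emph{chop formulas} with at most two recursive occurrences per disjunct. It suffices that $\Phi$ arises from $\Psi$ by adding a permuted copy of one disjunct (Section~\ref{sec:chop}).
\item Over two relations, alignment is undecidable for \emph{tail-recursive} bodies, even when the antecedent is deterministic. The proof also shows that no algorithm decides whether two finite binary languages $A,B$ satisfy $A^m=B^n$ for some $m,n\geq1$ (Section~\ref{sec:tail}).
\item For tail-recursive bodies over the identity and $x:=x+1$, alignment coincides with \emph{derivability} in the base calculus of~\cite{HH}. So derivability is undecidable on a fragment whose validity problem is decidable (Section~\ref{sec:deriv}).
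\item Alignment is \emph{decidable} for chop formulas with at most one recursive occurrence per disjunct. For tail-recursive bodies with a deterministic succedent it is decidable in polynomial time (Section~\ref{sec:dec}).
\end{enumerate}

Section~\ref{sec:prelim} defines the alignment problem and turns it into a problem about words. Section~\ref{sec:tools} provides two tools for the reductions in Section~\ref{sec:undec}. The decidable cases follow in Section~\ref{sec:dec}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendix.

\section{Trace Formulas and Lengthening}
\label{sec:prelim}

\subsection{Formulas and Sequents}

We recall what we need from~\cite{GH,HH}. A \emph{state} maps the program variables to integers. A \emph{trace} is a non-empty finite sequence of states.

\begin{definition}[Trace Formulas]
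Trace formulas are generated by
\[
\Phi ::= p \mid R \mid X \mid \Phi\land\Phi \mid \Phi\lor\Phi \mid \Phi\chop\Phi \mid \mu X.\Phi\enspace.
\]
Under a valuation $\Val$ of the recursion variables, $\Phi$ denotes a set of traces $\sem{\Phi}_\Val$. A state predicate $p$ denotes the traces whose first state satisfies $p$. A binary relation $R$ denotes the traces $s\cdot s'$ with $(s,s')\in R$. A variable $X$ denotes $\Val(X)$. The operators $\land$, $\lor$, $\mu$ are intersection, union and least fixed point, and
\[
\sem{\Phi\chop\Psi}_\Val=\{\sigma\cdot s\cdot\sigma' \mid \sigma\cdot s\in\sem{\Phi}_\Val,\ s\cdot\sigma'\in\sem{\Psi}_\Val\}\enspace.
\]
\end{definition}

The identity relation is written $\Id$, and the relation of the assignment $x:=t$ is written $\Sb_x^t$. A \emph{sequent} $\xi\diamond\Gamma\vdash\Delta$ consists of finite sets of formulas $\Gamma,\Delta$ and a set $\xi$ of constraints $(X|_p,Y)$, which is omitted when empty. It is \emph{valid} if $\sem{\bigwedge\Gamma}_\Val\subseteq\sem{\bigvee\Delta}_\Val$ for each $\Val$ that satisfies $\sem{p\land X}_\Val\subseteq\sem{Y}_\Val$ for all constraints in $\xi$. The set of state predicates in $\Gamma$ is $P_\Gamma$.

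\paragraph{Rules for Lengthening and Induction (Figure~\ref{fig:rules}).}
Put $\Phi^1=\Phi$ and $\Phi^{k+1}=\Phi[\Phi^k/X]$, so that $(\Phi^k)^l=\Phi^{kl}$. In~\cite{HH} the formula $\Phi^{k+1}$ is called $\mathit{repeat}_k(\Phi)$. By the \emph{base calculus} we mean the rules in Section~4 and the additional base rules in Appendix~B.1 of~\cite{HH}, with cuts restricted to state predicates as in the rule \texttt{CUT} given there. It derives only valid sequents \cite[Theorem~3]{HH}. Figure~\ref{fig:rules} shows the three rules that define our problem. Appendix~\ref{app:deriv} recalls the others as far as they are needed.

\begin{figure}[t]
\[
\texttt{LENL}\ \frac{\xi\diamond\Gamma,\mu X.\Phi^k\vdash\Delta}{\xi\diamond\Gamma,\mu X.\Phi\vdash\Delta}
\qquad\quad
\texttt{LENR}\ \frac{\xi\diamond\Gamma\vdash\mu Y.\Psi^k,\Delta}{\xi\diamond\Gamma\vdash\mu Y.\Psi,\Delta}
\]
\[
\texttt{FPI}\ \frac{P_\Gamma\vdash I\qquad \xi,(X|_I,Y)\diamond I,\Phi\vdash\Psi}{\xi\diamond\Gamma,\mu X.\Phi\vdash\mu Y.\Psi,\Delta}
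\]
\caption{Lengthening ($k\geq2$) and fixed point induction ($I$ a state predicate)}
\label{fig:rules}
\end{figure}

\subsection{Alignment}

\begin{definition}[Free Relations]
A finite set $\Rel$ of relations is \emph{free} if there is a relation $Z\notin\Rel$ such that the members of $\Rel\cup\{Z\}$ are pairwise disjoint and each of them gives every state a successor.
\end{definition}

The sets $\{\Id\}$ and $\{\Id,\Sb_x^{x+1}\}$ are free, with $Z=\Sb_x^{x-1}$. From now on, all relations are taken from a free set $\Rel$. We write chop sequences as words and bracket them to the right, so $R^2X$ stands for $R\chop(R\chop X)$.

\begin{definition}[Bodies]
A \emph{body} is a finite disjunction of non-empty words over $\Rel\cup\{X\}$ in which some disjunct contains $X$, some disjunct does not, and no disjunct equals $X$. It is a \emph{chop formula} if $\Rel$ has one element. It is \emph{tail-recursive} if $X$ occurs only as the last letter of disjuncts.
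\end{definition}

The size $|\Phi|$ of a body is the total length of its disjuncts. In a succedent we tacitly rename $X$ to $Y$.

\begin{definition}[Alignment]
A pair $(m,n)$ of positive integers \emph{aligns} a body $\Phi$ with a body $\Psi$ if the sequent $(X|_I,Y)\diamond I,\Phi^m\vdash\Psi^n$ is valid for some satisfiable state predicate $I$. The \emph{alignment problem} asks whether $\Phi$ and $\Psi$ have such a pair. If so, we call them \emph{alignable}.
\end{definition}

The sequent is the main premise of \texttt{FPI} after lengthening. For a formula $F$ built from $\Rel\cup\{X\}$ by chop and disjunction, let $W(F)$ be the finite set of words obtained by reading chop as concatenation and disjunction as union.

\begin{lemma}[Alignment as Word Inclusion]
\label{lem:words}
The pair $(m,n)$ aligns $\Phi$ with $\Psi$ iff $W(\Phi^m)\subseteq W(\Psi^n)$.
\end{lemma}

\begin{proof}
Chop distributes over disjunction, so $F$ is equivalent to the disjunction of $W(F)$. By monotonicity, the inclusion makes the sequent valid for $I=\true$.

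Conversely, let the sequent be valid and let $s\models I$. The valuation $\Val(X)=\Val(Y)=\sem{Z}$ satisfies the constraint. Each $w\in W(\Phi^m)$ has a trace starting in $s$, since successors always exist. This trace satisfies some word of $W(\Psi^n)$. As the relations are disjoint, it satisfies no word other than $w$. \qed
\end{proof}

\begin{example}
The bodies $R\lor RX$ and $R\lor XR$ have the same fixed point, but are not alignable. Next, let
\[
\Psi=R\lor RX\lor R^2X\lor R^4X\lor R^5X\quad\text{and}\quad\Phi=\Psi\lor R^3X\enspace.
\]
The pair $(1,1)$ fails on the word $R^3X$, and $(2,2)$ fails on $R^4$. The pair $(3,3)$ aligns, because both word sets equal $\{R^j\mid 1\leq j\leq 11\}\cup\{R^jX\mid 3\leq j\leq15\}$.
\end{example}

\begin{remark}
\label{rem:oneside}
By Lemma~\ref{lem:words} the alignment problem is recursively enumerable (r.e.). If $(m,n)$ aligns, then any word of $W(\Phi^m)$ that contains $X$ lies in both word sets and has length greater than both $m$ and $n$. So each of the two numbers bounds the other computably. In particular, the problem is decidable if only one side may be lengthened.
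\end{remark}

\section{Checkers and Padding}
\label{sec:tools}

\subsection{Checkers}

A \emph{two-counter machine} $\Mach$ has finitely many instructions $(\ell,\mathit{op},\ell')$, where $\ell,\ell'$ are locations and $\mathit{op}$ is $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$ with $i\in\{1,2\}$. The operation $\mathit{dec}_i$ requires counter $i$ to be positive, and $\mathit{zero}_i$ requires it to be zero. At most one instruction is enabled in each configuration. The \emph{history} $h$ is the sequence of instructions executed from the initial location with both counters zero. The machine \emph{halts} if $h$ is finite. Halting is r.e.-complete~\cite{Minsky}.

Let $\Sigma$ consist of the instructions and one more letter $\#$. We use finite automata with transitions $(p,c,z,q)$, where $c\in\Sigma$ is the letter read and $z\in\{-1,0,1\}$ is a \emph{weight}. The weight of a run is the sum of the weights of its transitions. The following lemma is a variant of a standard construction~\cite{Ibarra,ABK}.

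\begin{lemma}[Checker]
\label{lem:checker}
From $\Mach$ one can compute such an automaton $\Chk$ with states $\iota\neq d$ and the following properties.
\begin{enumerate}
\item The transitions leaving $d$ are exactly the loops $(d,c,0,d)$ for $c\in\Sigma$.
\item A word is \emph{accepted}, meaning that it has a run of weight $0$ from $\iota$ to $d$, iff it is not a prefix of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathit{val}_i(u)$ be the number of increments minus the number of decrements of counter $i$ in $u$. By considering the first deviating letter, a word is not a prefix of $h$ iff it has a prefix $uc$ such that
\begin{enumerate}
\item[(a)] $uc$ is not a path of the control graph of $\Mach$ from the initial location, or
\item[(b)] $c$ performs $\mathit{dec}_i$ and $\mathit{val}_i(u)=0$, for some $i$, or
\item[(c)] $c$ performs $\mathit{zero}_i$ and $\mathit{val}_i(u)>0$, for some $i$.
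\end{enumerate}
For each condition and each $i$ we take an automaton that reads $u$ and then enters $d$ on a suitable letter $c$ with weight $0$. For (a), all weights are $0$. For (b), increments of counter $i$ in $u$ have weight $1$, its decrements have weight $-1$, and all other letters have weight $0$. For (c) the weights are the same, except that any increment may be given weight $0$ instead, and this must happen at least once. The total can then be $0$ iff $\mathit{val}_i(u)>0$. Let $\Chk$ be the union of these automata, sharing only $d$, with a new state $\iota$ that copies the transitions leaving their initial states. \qed
\end{proof}

\subsection{Padding}

We will encode transitions as disjuncts. Lengthening combines disjuncts in every order, including orders that do not form a run, and a body has no control states with which to prevent this. We therefore add disjuncts that reproduce all ill-formed combinations. They must also reproduce the combinations in which they take part themselves, and they must not create new runs.

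Let $k\geq2$, let $V=\{1,\dots,k-1\}$, and let $\Lambda$ be a finite set of labels.

\begin{definition}[Tiles and Rows]
A \emph{tile} is a triple $(p,\lambda,q)\in\mathbb{Z}\times\Lambda\times\mathbb{Z}$ with \emph{source} $p$ and \emph{target} $q$. It is \emph{proper} if $p,q\in V$. A \emph{row} is a non-empty sequence of tiles $(p_i,\lambda_i,q_i)_{1\leq i\leq n}$. Its \emph{profile} is
\[
(p_1,\ p_2-q_1,\ \dots,\ p_n-q_{n-1},\ q_n)\enspace.
\]
The row is a \emph{path} from $p_1$ to $q_n$ if $p_{i+1}=q_i$ for all $i<n$.
\end{definition}

\begin{lemma}[Padding]
\label{lem:pad}
One can compute a finite set $N$ of improper tiles, with sources and targets in $[-3k,3k]$, such that the following holds for every row whose tiles are proper or in $N$.
\begin{enumerate}
\item If the row is a path between elements of $V$, then all its tiles are proper.
\item Unless the row is a path of proper tiles, some row over $N$ has the same sequence of labels and the same profile.
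\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{align*}
S&=\{-k,0,k\}, & T&=\{-1\}\cup\{t\mid k<|t|\leq 3k\},\\
P&=V\cup S\cup\{-1\}, & Q&=V\cup T\cup\{0\},
\end{align*}
and let $N$ consist of the tiles $(p,\lambda,q)\in P\times\Lambda\times Q$ with $p\in S$ or $q\in T$. The sets $V,S,T$ are pairwise disjoint. Every tile of the row has its source in $P$ and its target in $Q$.

(1) Suppose a tile of a path has its target in $T$. The next tile then has its source in $P\cap T=\{-1\}$. It is improper and its source is not in $S$, so its target is again in $T$. Hence the path ends in $T$. Symmetrically, since $Q\cap S=\{0\}$, a path with a source in $S$ starts in $S$. So a path that uses $N$ starts in $S$ or ends in $T$.

(2) First let the row be a path that uses $N$. If it ends in $T$, replace all sources and targets other than $p_1$ and $q_n$ by $-1$. Otherwise it starts in $S$, and we replace them by $0$. The result is a row over $N$ with the same profile.

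Now let $\delta_i=p_{i+1}-q_i$, and suppose $\delta_j\neq0$ for some $j$. We have $|\delta_i|\leq4k$. Every integer $\delta$ with $0<|\delta|\leq 4k$ is a difference $s-t$ with $s\in S$ and $t\in T$: take $s=-k$ for $0<\delta\leq2k$, take $s=k$ for $2k<\delta\leq4k$, and change signs for negative $\delta$. Keep $p_1$ and $q_n$, and replace each pair $(q_i,p_{i+1})$ by
\[
\begin{cases}
(t,s)\in T\times S\text{ with }s-t=\delta_i & \text{if }\delta_i\neq0,\\
(-1,-1) & \text{if }\delta_i=0\text{ and }i<j,\\
(0,0) & \text{if }\delta_i=0\text{ and }i>j.
\end{cases}
\]
The profile is unchanged. The first $j$ tiles now have targets in $T$ and the others have sources in $S$, so all of them are in $N$. \qed
\end{proof}

\section{Undecidability of Alignment}
\label{sec:undec}

\subsection{Chop Formulas}
\label{sec:chop}

Let $\Rel=\{R\}$, for example $R=\Id$. A chop formula can be read as a grammar with non-terminal $X$ and terminal $R$. Its fixed point is the union of the sets $\sem{R^j}$ over the generated words $R^j$. Implication between such fixed points is thus inclusion of unary context-free languages, which is decidable by Parikh's theorem~\cite{Parikh}. The rule \texttt{SYNC} of~\cite{HH} replaces a chop formula in the succedent by any chop formula that generates a sublanguage.

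\begin{theorem}[Alignment of Chop Formulas]
\label{thm:chop}
From a two-counter machine $\Mach$ one can compute chop formulas $\Psi$ and $\Phi=\Psi\lor\varphi$, with at most two occurrences of $X$ per disjunct, such that $\varphi$ is a permutation of a disjunct of $\Psi$ and:
\begin{enumerate}
\item If $\Mach$ halts, then $W(\Phi^n)=W(\Psi^n)$ for all sufficiently large $n$.
\item If $\Mach$ does not halt, then no pair aligns $\Phi$ with $\Psi$.
\end{enumerate}
Hence the alignment problem for such formulas is r.e.-complete.
\end{theorem}

Adding a permuted production does not change a unary language. So the two fixed points are equivalent for every $\Mach$, and one application of \texttt{SYNC} makes them identical. It is undecidable whether lengthening could align them instead.

\paragraph{Construction.}
Let $G$ consist of the transitions of $\Chk$ together with
\[
(o,\#,0,\iota),\qquad e_+=(o,\#,1,d),\qquad e_-=(o,\#,-1,d)\enspace,
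\]
where $o$ is a new state. The \emph{shortcut} $e=(o,\#,0,d)$ is not in $G$. Number the states $1,\dots,k-1$ and the letters $1,\dots,L-1$. Transitions are then proper tiles with labels in $\Lambda=\Sigma\times\{-1,0,1\}$. Let $N$ be the set from Lemma~\ref{lem:pad}. We also use two \emph{blanks} $\Box_0=(0,0,0,0)$ and $\Box_1=(0,0,1,0)$, which carry the new letter $0$.

Put $M=L(6k+1)$. For $t=(p,c,z,q)$ and a \emph{spare bit} $\beta\in\{0,1\}$ define
\[
[t,\beta]\;=\;R^{M+Lp}\;X\;R^{M+c-Lq+M\beta}\;X\;R^{M+Mz}\enspace.
\]
All exponents are non-negative. The two chop formulas are
\[
\Psi=R\lor R^{M+1}\lor\bigvee_{t\in G\cup N\cup\{\Box_0,\Box_1\}}\bigl([t,0]\lor[t,1]\bigr),
\qquad
\Phi=\Psi\lor[e,0]\enspace.
\]
The word $\varphi=[e,0]$ is a permutation of $[e_-,1]$.

A word of $W(\Phi^n)$ comes from a binary tree of disjuncts, and a run is written along the rightmost branch of that tree. The distances between consecutive occurrences of $X$ reveal the letters modulo $L$. If the rest of the tree is blank, they reveal the profile modulo $M$. The final block of $R$'s gives the weight of the run. Padding, blanks and spare bits let $\Psi$ imitate every use of the shortcut except one, namely at the root, followed by $n-1$ loops at $d$. That use can be imitated whenever $\Chk$ accepts the letters on the loops. Appendix~\ref{app:chop} contains the full proof.

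\subsection{Tail Recursion}
\label{sec:tail}

A tail-recursive body has the form $C\lor AX$, where $A$ and $C$ are non-empty finite sets of non-empty words over $\Rel$, read as disjunctions. Write $A^{<m}=\bigcup_{0\leq j<m}A^j$. By Lemma~\ref{lem:words}, the pair $(m,n)$ aligns $C\lor AX$ with $D\lor BX$ iff
\begin{equation}
\label{eq:tail}
A^m\subseteq B^n\quad\text{and}\quad A^{<m}C\subseteq B^{<n}D\enspace.
\end{equation}
The implication between the two fixed points is valid iff $A^*C\subseteq B^*D$, which is decidable.

\begin{definition}[Deterministic Bodies]
The body $C\lor AX$ is \emph{deterministic} if no word of $A$ is a proper prefix of a word of $A\cup C$.
\end{definition}

\begin{theorem}[Powers of Finite Languages]
\label{thm:powers}
From a two-counter machine $\Mach$ one can compute non-empty finite sets $A,B\subseteq a\{a,b\}^*$ with $A\subseteq B\cup B^2$ such that:
\begin{enumerate}
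\item If $\Mach$ halts, then $A^n\subseteq B^n$ for all sufficiently large $n$.
\item If $\Mach$ does not halt, then $A^m\not\subseteq B^n$ for all $m,n\geq1$.
\end{enumerate}
In addition, either one of the following can be arranged:
\begin{enumerate}
\item[(i)] $A$ consists of $B$ and one more word.
\item[(ii)] No word of $A$ is a proper prefix of another.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:powers}. In variant (i) the inclusion $A^n\subseteq B^n$ is an equality, which gives a statement of independent interest.

\begin{corollary}[Common Powers]
It is undecidable whether two finite binary languages $A,B$ satisfy $A^m=B^n$ for some $m,n\geq1$, even if they differ in a single word. The same holds when $m=n$ is required.
\end{corollary}

\begin{corollary}[Alignment of Tail-Recursive Bodies]
\label{cor:tail}
Over a free set of two relations, the alignment problem for tail-recursive bodies $\Phi,\Psi$ is r.e.-complete. This remains true if $\mu X.\Phi\vdash\mu Y.\Psi$ is known to be valid and $\Phi$ is deterministic.
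\end{corollary}

\begin{proof}
Call the relations $a$ and $b$. Take variant (ii), $\Phi=b\lor AX$ and $\Psi=b\lor BX$. Then $\Phi$ is deterministic and $A^*b\subseteq B^*b$. If $\Mach$ does not halt, then \eqref{eq:tail} fails for all pairs. Otherwise there is $j_0\geq1$ with $A^j\subseteq B^j$ for all $j\geq j_0$. For $j<j_0$ we have $A^j\subseteq B^{<2j_0}$, because $A\subseteq B\cup B^2$. So \eqref{eq:tail} holds for $m=n=2j_0$. \qed
\end{proof}

By Remark~\ref{rem:oneside}, in neither Theorem~\ref{thm:chop} nor Corollary~\ref{cor:tail} can the least suitable $m$, or the least suitable $n$, be bounded by a computable function of the bodies.

\subsection{Derivability}
\label{sec:deriv}

A derivation can do more than lengthen and apply induction. It can unfold fixed points, split cases, and use different invariants on different branches. On the tail-recursive fragment none of this helps.

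\begin{theorem}[Derivability]
\label{thm:deriv}
Let $\Phi,\Psi$ be tail-recursive bodies over $\{\Id,\Sb_x^{x+1}\}$. The sequent $\mu X.\Phi\vdash\mu Y.\Psi$ is derivable in the base calculus iff $\Phi$ and $\Psi$ are alignable. Every derivation of it contains formulas $\mu X.\Phi^m$ and $\mu Y.\Psi^n$ for some aligning pair $(m,n)$. Consequently, derivability is r.e.-complete on the decidable set of valid sequents of this form.
\end{theorem}

The proof is in Appendix~\ref{app:deriv}. Adding \texttt{SYNC} does not affect the undecidability, because the succedents in Corollary~\ref{cor:tail} mention two relations.

\begin{remark}
\label{rem:alt}
Appendix~B.2 of~\cite{HH} mentions an alternative rule \texttt{FPI-ALT}, which is not part of the base calculus. With the invariant $\true$, it derives $\mu X.\Phi\vdash\Theta$ from $(X|_{\true},\Theta)\diamond\true,\Phi\vdash\Theta$, where the constraint refers to the whole formula $\Theta$. Take $\Theta=\mu Y.\Psi$ in Corollary~\ref{cor:tail}. As $A\subseteq B\cup B^2$, each disjunct of $\Phi$ is matched after at most two unfoldings of $\Theta$. So all these sequents have derivations of polynomial size with \texttt{FPI-ALT}. By Theorem~\ref{thm:deriv} it is undecidable whether that rule can be eliminated from a given derivation. Where it can, the resulting growth in size has no computable bound, since such a bound would also bound $m$ and $n$.
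\end{remark}

\section{Decidable Cases}
\label{sec:dec}

Theorem~\ref{thm:chop} uses one relation and two occurrences of $X$ per disjunct. Corollary~\ref{cor:tail} uses two relations and one occurrence. Neither combination can be lowered.

\begin{theorem}[Linear Chop Formulas]
Let $\Phi,\Psi$ be chop formulas with at most one occurrence of $X$ per disjunct. The set of pairs that align $\Phi$ with $\Psi$ is effectively definable in Presburger arithmetic. Hence alignment is decidable for such formulas.
\end{theorem}

\begin{proof}
Let $E$ be the set of pairs $(i,j)$ such that $R^iXR^j$ is a disjunct of $\Phi$, and let $lE$ be the set of sums of $l$ elements of $E$, with repetition. The condition $(i,j)\in lE$ says that there are natural numbers $(x_\alpha)_{\alpha\in E}$ with $\sum x_\alpha=l$ and $\sum x_\alpha\alpha=(i,j)$. This is a Presburger formula in $i,j,l$. Now $R^iXR^j\in W(\Phi^m)$ iff $(i,j)\in mE$. Moreover, $R^r\in W(\Phi^m)$ iff $r=i+j+c$ for some $l<m$, some $(i,j)\in lE$ and some disjunct $R^c$ of $\Phi$. The same applies to $\Psi$, so the inclusion in Lemma~\ref{lem:words} is a Presburger formula in $m$ and $n$. \qed
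\end{proof}

Corollary~\ref{cor:tail} shows that determinism of the antecedent does not restore decidability. Determinism of the succedent does, and the aligning pairs then behave like common multiples.

\begin{theorem}[Deterministic Succedents]
\label{thm:det}
Let $\Phi,\Psi$ be tail-recursive bodies over a free set of relations, with $\Psi$ deterministic. The set of aligning pairs is either empty or consists of the positive multiples of one pair $(m_0,n_0)$, where $m_0\leq|\Psi|$ and $n_0\leq|\Phi|\,|\Psi|$. One can decide in polynomial time which case holds, and compute $(m_0,n_0)$ in the second.
\end{theorem}

The proof is in Appendix~\ref{app:det}.

\section{Related Work}
\label{sec:related}

Heidler and H\"ahnle~\cite{HH} introduce the rules and the chop formulas studied here. They point out that their calculus is incomplete, and that a direct generalization of \texttt{SYNC} runs into the undecidable inclusion problem for context-free grammars. Our results concern the lengthening rules instead, and they hold in fragments where that inclusion problem is decidable.

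Strichman and Veitsman~\cite{SV16} prove recursive functions equivalent by unrolling them into lockstep. Sayedoff and Strichman~\cite{SS22} search for such unrollings with a bounded model checker. These works treat functions with data and allow calls to be unrolled individually, so their setting differs from the uniform lengthening considered here.

The closest techniques come from finite substitutions. Lisovik showed that their equivalence on $b\{0,1\}^*c$ is undecidable; see Halava and Harju~\cite{HaHa}. Karhum\"aki and Lisovik~\cite{KL} strengthened this to $ab^*c$. Kunc~\cite{Kunc} showed that no algorithm decides, for finite languages $K,L,M$, whether $K^nM=L^nM$ for \emph{all} $n$. From this line of work we take the ideas of representing states by cut positions in a word, of counting through the number of factors, and of absorbing ill-formed products by additional words. Those results all have an extra language at the boundary, and without it the question for all $n$ is just $K=L$. Our question is about \emph{some} $n$ and has no boundary language, so Lemma~\ref{lem:pad} makes the iterated set do all the absorbing. To our knowledge, the undecidability of common powers and its counterpart for branching substitutions over one terminal in Theorem~\ref{thm:chop} are new.

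Alpoge et al.~\cite{AASS} show that the existence of an $n\geq1$ with $A^n\cap B^n\neq\emptyset$ is decidable in polynomial time, even for regular languages. By Theorem~\ref{thm:powers}, replacing non-empty intersection by inclusion or equality makes the problem undecidable for finite languages.

\section{Conclusion}
\label{sec:concl}

Whether lengthening can align two fixed point bodies is undecidable as soon as there are two relations, or two recursive occurrences in a disjunct. With one of each it is decidable. For proof search this means that no computable cut-off for lengthening preserves the power of the base calculus, even on tail-recursive formulas. The hard instances of Corollary~\ref{cor:tail} are easy for \texttt{FPI-ALT} (Remark~\ref{rem:alt}), which is a reason to include that rule in an implementation.

Several questions remain open. We do not know whether Theorem~\ref{thm:det} extends to a suitable notion of determinism beyond tail recursion, or whether alignment is undecidable for one fixed antecedent such as $b\lor aX\lor bX$. Our proof of Theorem~\ref{thm:deriv} does not cover cuts on arbitrary trace formulas. Finally, the reductions rely on all recursive occurrences being inlined equally often, and we leave open the variant in which they may be inlined individually.

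\begin{thebibliography}{99}

\bibitem{ABK}
Almagor, S., Boker, U., Kupferman, O.: What's decidable about weighted automata? In: ATVA 2011. LNCS, vol.~6996. Springer (2011)

\bibitem{AASS}
Alpoge, L., Ang, T., Schaeffer, L., Shallit, J.: Decidability and shortest strings in formal languages. arXiv:1103.1622 (2011)

\bibitem{GH}
Gurov, D., H\"ahnle, R.: An expressive trace logic for recursive programs. arXiv:2411.13125 (2024)

\bibitem{HaHa}
Halava, V., Harju, T.: Undecidability of the equivalence of finite substitutions on regular language. RAIRO Theor. Inform. Appl. \textbf{33}(2), 117--124 (1999)

\bibitem{HH}
Heidler, N., H\"ahnle, R.: A sequent calculus for trace formula implication. arXiv:2505.03693 (2025)

\bibitem{Ibarra}
Ibarra, O.H.: Restricted one-counter machines with undecidable universe problems. Math. Systems Theory \textbf{13}, 181--186 (1979)

\bibitem{KL}
Karhum\"aki, J., Lisovik, L.P.: The equivalence problem of finite substitutions on $ab^*c$, with applications. In: ICALP 2002. LNCS, vol.~2380. Springer (2002)

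\bibitem{Kunc}
Kunc, M.: The simplest language where equivalence of finite substitutions is undecidable. In: FCT 2007. LNCS, vol.~4639. Springer (2007)

\bibitem{Minsky}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Parikh}
Parikh, R.J.: On context-free languages. J. ACM \textbf{13}(4), 570--581 (1966)

\bibitem{SS22}
Sayedoff, C.R.J., Strichman, O.: Regression verification of unbalanced recursive functions with multiple calls (long version). arXiv:2207.14364 (2022)

\bibitem{SV16}
Strichman, O., Veitsman, M.: Regression verification for unbalanced recursive functions. In: FM 2016. Springer (2016)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:chop}}
\label{app:chop}

\subsection{Trees}

An \emph{$n$-tree} over $\Phi$ is a tree whose nodes at depth less than $n$ carry disjuncts of $\Phi$, where the root has depth $0$. A node carrying some $[t,\beta]$ has two children. A node carrying $R$ or $R^{M+1}$ is a \emph{closed leaf}. The nodes at depth $n$ are leaves carrying $X$. A tree without closed leaves is \emph{complete}. The \emph{word} of a tree is obtained by substituting, at each binary node, the words of the two subtrees for the two occurrences of $X$. Thus $W(\Phi^n)$ is the set of words of $n$-trees over $\Phi$, and likewise for $\Psi$. We call the three powers of $R$ in $[t,\beta]$ the \emph{first}, \emph{middle} and \emph{last block} of the node.

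The \emph{spine} is the rightmost branch. Suppose that its binary nodes carry $[t_1,\beta_1],\dots,[t_r,\beta_r]$ from the root downwards, where $r\geq1$ and $t_i=(p_i,c_i,z_i,q_i)$. Let $u_1,\dots,u_r$ be the words of their left subtrees, and let $y\in\{X,R,R^{M+1}\}$ be the word at the leaf of the spine. The word of the tree is
\begin{equation}
\label{eq:spine}
R^{M+Lp_1}\;u_1\,R^{g_1}\,u_2\,R^{g_2}\cdots u_r\,R^{g_r}\;y\;R^{M(r+z_1+\dots+z_r)}\enspace,
\end{equation}
where
\begin{align*}
g_i&=2M+M\beta_i+c_i+L(p_{i+1}-q_i)\qquad(i<r),\\
g_r&=M+M\beta_r+c_r-Lq_r\enspace.
\end{align*}
So the tiles on the spine influence the word only through their letters, their profile and their total weight.

\subsection{The Machine Halts}

Let $n>|h|+1$. Clearly $W(\Psi^n)\subseteq W(\Phi^n)$. For the converse, take an $n$-tree over $\Phi$. We remove all occurrences of the shortcut $e$ without changing its word.

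\paragraph{Occurrences on the Spine.}
Suppose first that the spine ends in a closed leaf or contains a blank. Exchange $R$ and $R^{M+1}$ at that leaf, or exchange $\Box_0$ and $\Box_1$ at that blank. In \eqref{eq:spine} this only lengthens or shortens the final run of $R$'s by $M$. Replacing one occurrence of $e$ on the spine by $e_-$ or $e_+$, respectively, restores the word. We repeat this for each occurrence on the spine.

Otherwise $r=n$, and $t_1,\dots,t_n$ is a row over $G\cup N\cup\{e\}$. If it is not a path of proper tiles, we replace it by the row over $N$ from Lemma~\ref{lem:pad}(2). Suppose it is a path of proper tiles and contains $e$. No transition enters $o$, and only loops leave $d$. So $t_1=e$, and the other tiles are loops at $d$ that spell a word $w$ of length $n-1>|h|$. By Lemma~\ref{lem:checker}, $w$ is accepted. We replace the row by $(o,\#,0,\iota)$ followed by an accepting run on $w$. In both cases the letters, the profile and the total weight are preserved. We keep the spare bits and the left subtrees, so by \eqref{eq:spine} the word is unchanged.

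\paragraph{Occurrences off the Spine.}
Let $v$ be a remaining occurrence of $e$ of least depth. As $v$ is off the spine, it lies in the left subtree of some ancestor. Let $v'$ be the lowest such ancestor. Then $v$ is reached from the left child of $v'$ by right steps only. Hence only $R$'s stand between the last block of $v$ and the middle block of $v'$. By the choice of $v$, the node $v'$ carries a disjunct $[t,\beta]$ of $\Psi$. Flipping $\beta$ gives another disjunct of $\Psi$, and lengthens or shortens the middle block by $M$. Replacing $e$ at $v$ by $e_-$ or $e_+$, respectively, restores the word. Repeating this step yields an $n$-tree over $\Psi$.

\subsection{The Machine Does Not Halt}

Assume $W(\Phi^m)\subseteq W(\Psi^n)$. We derive a contradiction.

\paragraph{The Depths Agree.}
Let $\ell$ be the least number of $R$'s in a disjunct $[t,\beta]$ of $\Psi$. The complete $m$-tree with this disjunct at every binary node has a word with $2^m$ letters $X$ and $(2^m-1)\ell$ letters $R$. Consider an $n$-tree over $\Psi$ with the same word, and let $j$ be its number of closed leaves. It has $2^m+j$ leaves, hence $2^m+j-1$ binary nodes, hence at least $(2^m+j-1)\ell+j$ letters $R$. So $j=0$. The tree is complete, and therefore $m=n$.

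\paragraph{The Letters Agree.}
Let $w=w_1\cdots w_{n-1}$ be a prefix of the infinite history $h$. Let $\tau$ be the complete $n$-tree over $\Phi$ whose spine carries
\[
e,\ (d,w_1,0,d),\ \dots,\ (d,w_{n-1},0,d)\enspace,
\]
whose other binary nodes carry $\Box_0$, and whose spare bits are all $0$. By assumption some $n$-tree $\tau'$ over $\Psi$ has the same word. This word contains $2^n$ letters $X$, so $\tau'$ is complete too.

In a complete tree, each binary node $v$ is the lowest common ancestor of exactly one pair of consecutive leaves. Call the run of $R$'s between these two leaves the \emph{gap} of $v$. It consists of the middle block of $v$ and of first and last blocks of other nodes. First and last blocks have lengths divisible by $L$. So the length of the gap modulo $L$ is the letter at $v$. It follows that $\tau$ and $\tau'$ have the same letter at every binary node. In particular, $\tau'$ is blank off the spine, and its spine carries tiles $(p_i,c_i,z_i,q_i)\in G\cup N$ that spell $\#w$.

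\paragraph{The Spine Is a Run.}
All three blocks of a blank have lengths divisible by $M$. Hence in both trees each $u_i$ is a product of factors $X$ and $R^M$, and the gap of the $i$-th spine node has length congruent to $g_i$ modulo $M$. We compare, modulo $M=L(6k+1)$, the initial runs of $R$'s and these gaps in the two trees. This gives
\[
p_1\equiv o,\qquad p_{i+1}\equiv q_i\quad(i<n),\qquad q_n\equiv d\pmod{6k+1}\enspace.
\]
All these numbers lie in $[-3k,3k]$, so the congruences are equalities. Comparing the runs of $R$'s after the last $X$ gives $z_1+\dots+z_n=0$. By Lemma~\ref{lem:pad}(1), the spine of $\tau'$ is a run in $G$ from $o$ to $d$ on $\#w$ with weight $0$. A run that starts with $e_+$ or $e_-$ has weight $\pm1$. So this run starts with $(o,\#,0,\iota)$, and $\Chk$ accepts $w$. This contradicts Lemma~\ref{lem:checker}. \qed

\section{Proof of Theorem~\ref{thm:powers}}
\label{app:powers}

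\subsection{From Weights to Numbers of Edges}

For a finite or infinite word $w$ over $\Sigma$, let $\overline{w}$ be $w$ with every letter doubled. We build a graph $H$ whose edges are labelled with words over $\Sigma$ of length $1$ to $4$. Its vertices include the states of $\Chk$. At $d$ it has the loops $(d,cc,d)$ for $c\in\Sigma$. For each transition $(p,c,z,q)$ of $\Chk$ with $p\neq d$ and each $c'\in\Sigma$, it has a path from $p$ to $q$ through fresh vertices, with $2+z$ edges whose labels concatenate to $ccc'c'$. We say that $H$ \emph{accepts} $w$ if it has a path from $\iota$ to $d$ with label $\overline{w}$ and exactly $|w|$ edges.

\begin{lemma}[Counting Edges]
\label{lem:graph}
If $\Mach$ halts, then $H$ accepts all sufficiently long words. Otherwise $H$ accepts no prefix of the infinite word $\overline{h}$.
\end{lemma}

\begin{proof}
A path from $\iota$ to $d$ with label $\overline{w}$ first simulates a run of $\Chk$ on $w_1w_3\cdots w_{2j-1}$ that ends at its first visit to $d$, where $2j\leq|w|$. It then takes $|w|-2j$ loops. Conversely, every such run gives such a path. If the run has weight $z$, the path has $|w|+z$ edges. Since the loops of $\Chk$ at $d$ have weight $0$, the graph $H$ accepts $w$ iff $\Chk$ accepts $w_1w_3\cdots w_{2l-1}$ for $l=\lfloor|w|/2\rfloor$. Now apply Lemma~\ref{lem:checker}. \qed
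\end{proof}

\subsection{From Tiles to Words}

Both variants add two vertices $o,o'$ to $H$. Number all vertices $1,\dots,k-1$ and the letters $1,\dots,|\Sigma|$. Edges are then proper tiles, with $\Lambda$ the set of words over $\Sigma$ of length $1$ to $4$. Put $K=3k+1$. For $p,q\in[-3k,3k]$ and a non-empty word $c_1\cdots c_r$ over $\Sigma$, let
\[
\code{p,c_1\cdots c_r,q}=a^{K+p}\,b^{c_1}\,a^{2K}\,b^{c_2}\cdots a^{2K}\,b^{c_r}\,a^{K-q}\enspace.
\]
This defines the \emph{code} of a tile. The code of a row is the product of the codes of its tiles. Where two tiles meet, the run of $a$'s has the positive length $2K+p_{i+1}-q_i$. Therefore:
\begin{enumerate}
\item[(E1)] The code of a row depends only on its sequence of labels and its profile.
\item[(E2)] A row has the code $\code{p,u,q}$ iff it is a path from $p$ to $q$ whose labels concatenate to $u$.
\end{enumerate}

\subsection{Variant (i)}

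Let $G_1$ consist of the edges of $H$ together with $(o,\#\#,\iota)$, $(o,\#,o')$ and $(o',\#,d)$. Let $e=(o,\#\#,d)$, and take $N$ from Lemma~\ref{lem:pad}. Let $B$ be the set of codes of the tiles in $G_1\cup N$, and let $A$ consist of $B$ and the code of $e$. By (E2), the code of $e$ is not in $B$ and equals $\code{o,\#,o'}\code{o',\#,d}\in B^2$.

Suppose that $\Mach$ halts and $n$ is large. A word of $A^n$ is the code of a row of $n$ tiles from $G_1\cup N\cup\{e\}$. If the row is not a path of proper tiles, its code is in $B^n$ by Lemma~\ref{lem:pad}(2) and (E1). If it avoids $e$, there is nothing to show. In the remaining case it consists of $e$ and $n-1$ loops at $d$, because no edge enters $o$. Its code is then $\code{o,\#\#\overline{w},d}$ with $|w|=n-1$. By Lemma~\ref{lem:graph}, $H$ accepts $w$. The edge $(o,\#\#,\iota)$ followed by the accepting path is a row of $n$ tiles from $G_1$ with the same code. So $A^n\subseteq B^n$.

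Suppose that $\Mach$ does not halt and $A^m\subseteq B^n$. Then $B^m\subseteq B^n$. Comparing shortest words gives $m\geq n$, and comparing longest words gives $m\leq n$. Let $w$ be the prefix of $\overline{h}$ of length $n-1$. Then $\code{o,\#\#\overline{w},d}\in A^n\subseteq B^n$. By (E2) and Lemma~\ref{lem:pad}(1), $G_1$ has a path from $o$ to $d$ with label $\#\#\overline{w}$ and $n$ edges. The path with this label through $o'$ has $n+1$ edges. So our path starts with $(o,\#\#,\iota)$, and $H$ accepts $w$. This contradicts Lemma~\ref{lem:graph}.

\subsection{Variant (ii)}

This variant needs no padding. Let $G_2$ consist of the edges of $H$ together with
\begin{gather*}
(o,\#\#,\iota),\qquad(o,\#,o'),\qquad(o',\#,o),\\
(o,cc,o),\ (o,cc,d)\ \text{ for }c\in\Sigma\setminus\{\#\},\qquad (d,cc,o)\ \text{ for }c\in\Sigma\enspace.
\end{gather*}
Let $B$ be the set of codes of these edges, and let $A=\{\code{o,cc,o}\mid c\in\Sigma\}$. Then $A\subseteq B\cup B^2$. Distinct words of $A$ differ in the length of their first run of $b$'s, which is followed by an $a$, so none is a prefix of another. By (E2), $A^m\subseteq B^n$ holds iff, for every $u\in\Sigma^m$, the graph $G_2$ has a path from $o$ to $o$ with label $\overline{u}$ and $n$ edges.

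Suppose that $\Mach$ halts and $n$ is large. Write $u\in\Sigma^n$ as $cwc'$ with letters $c,c'$. If $c=\#$, take $(o,\#\#,\iota)$, an accepting path of $H$ for $w$, and $(d,c'c',o)$. Otherwise take $(o,cc,d)$, loops at $d$, and $(d,c'c',o)$. Both paths have $n$ edges.

Suppose that $\Mach$ does not halt and $A^m\subseteq B^n$. A path that starts in $o$ or $d$ and reads no $\#$ stays in $\{o,d\}$, and each of its edges reads one doubled letter. Taking $u=c^m$ with $c\neq\#$ therefore shows $m=n$. Now take $u=\#w$, where $w$ is the prefix of $\overline{h}$ of length $n-1$. The word $w$ contains no $\#$. So a path for $u$ through $o'$ has $n+1$ edges, and a path with $n$ edges must start with $(o,\#\#,\iota)$. To return to $o$ it has to reach $d$, and until then it stays in $H$. Each later edge can be replaced by the loop at $d$ with the same label. Hence $H$ accepts $w$, again contradicting Lemma~\ref{lem:graph}. \qed

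\section{Proof of Theorem~\ref{thm:deriv}}
\label{app:deriv}

\subsection{The Remaining Rules}

Besides Figure~\ref{fig:rules}, the base calculus has the axioms and the logical and structural rules of the cut-free first-order sequent calculus, and the following rules. We omit $\xi$ where it plays no role.
\begin{itemize}
\item \texttt{CUT} derives $\Gamma\vdash\Delta$ from $\Gamma,p\vdash\Delta$ and $\Gamma,\neg p\vdash\Delta$. \texttt{PRED} derives it from $P_\Gamma\vdash p$ and $\Gamma,p\vdash\Delta$. In both, $p$ is a state predicate.
\item \texttt{REL} closes $\Gamma,R\vdash R',\Delta$ if every $R$-step from a state satisfying $P_\Gamma$ is an $R'$-step. \texttt{RVAR} derives $\xi,(X|_p,Y)\diamond\Gamma,X\vdash Y,\Delta$ from $P_\Gamma\vdash p$.
\item \texttt{CH-ID} (for $R=\Id$) and \texttt{CH-UPD} (for an assignment $R$) derive
\[
\Gamma,R\chop F\vdash E_1\chop F_1,\dots,E_j\chop F_j,\Delta
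\]
from the premises $P_\Gamma,R\vdash E_i$ and a last premise $P',F\vdash F_1,\dots,F_j$. Here $P'$ is the strongest postcondition of $P_\Gamma$ under $R$.
\item \texttt{END-ID} and \texttt{END-UPD} have conclusions of the form $\Gamma,R\vdash E\chop F$.
\item \texttt{UNFL} and \texttt{UNFR} unfold a fixed point in the antecedent or succedent.
\end{itemize}
In all other rules, the conclusion contains a chop whose left operand is a state predicate, a disjunction, a conjunction or a fixed point. Below, $R$ ranges over $\{\Id,\Sb_x^{x+1}\}$.

\subsection{Alignable Bodies Give a Derivation}

Let $(m,n)$ align $\Phi$ with $\Psi$. Lengthen the two sides where $m>1$ or $n>1$, and apply \texttt{FPI} with $I=\true$. The formulas $\Phi^m$ and $\Psi^n$ are generated by $F::=R\mid X\mid R\chop F\mid F\lor F$. By Lemma~\ref{lem:words} it suffices to prove the following for such formulas: if $W(F)\subseteq\bigcup_{E\in\Delta}W(E)$, then $(X|_{\true},Y)\diamond P,F\vdash\Delta$ is derivable for every finite set $P$ of state predicates. As before, $X$ is renamed to $Y$ in $\Delta$.

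We use induction on $F$, after splitting all outermost disjunctions in $\Delta$. If $F$ is a disjunction, we split it and apply the hypothesis twice. If $F=R$, then $R\in\Delta$ and \texttt{REL} applies. If $F=X$, then $Y\in\Delta$ and \texttt{RVAR} applies. If $F=R\chop F'$, let $R\chop F_1,\dots,R\chop F_j$ be all the chops in $\Delta$ that start with $R$. Then $W(F')\subseteq\bigcup_iW(F_i)$. We apply \texttt{CH-ID} or \texttt{CH-UPD}. The first $j$ premises are closed by \texttt{REL}, and the last by the hypothesis.

\subsection{A Derivation Contains an Aligning Pair}

Suppose that a derivation of $\mu X.\Phi\vdash\mu Y.\Psi$ contains no subformulas $\mu X.\Phi^m$ and $\mu Y.\Psi^n$ such that $(m,n)$ aligns. \emph{Left formulas} are generated by
\[
F::=R\mid R\chop F\mid F\lor F\mid\mu X.\Phi^m\qquad(m\geq1)\enspace,
\]
and \emph{right formulas} in the same way with $\mu Y.\Psi^n$. Both classes are closed under unfolding and lengthening. Call a sequent \emph{plain} if $\xi$ is empty, its antecedent consists of state predicates and left formulas, and its succedent consists of state predicates and right formulas. A \emph{witness} of a plain sequent is a trace that, for some values of the free logical variables, satisfies the whole antecedent and none of the state predicates in the succedent.

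We show that the witnesses of each plain sequent in the derivation have bounded length. The proof is by induction on its subderivation. Only the following rules can have a plain conclusion.
\begin{itemize}
\item \texttt{REL}, \texttt{END-ID}, \texttt{END-UPD}. The antecedent contains a relation, so witnesses have two states.
\item First-order axioms. An axiom on state predicates leaves no witness. Otherwise some formula is both a left and a right formula, up to renaming. It contains no fixed point, since $\Phi^m=\Psi^n$ would make $(m,n)$ an aligning pair. So its traces have bounded length.
\item Logical and structural rules, \texttt{CUT}, \texttt{PRED}, unfolding and lengthening. The premises are plain, and each witness of the conclusion is a witness of one of them.
\item \texttt{CH-ID}, \texttt{CH-UPD}. The last premise is plain and has no state predicate in its succedent. Deleting the first state of a witness of the conclusion gives a witness of that premise.
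\item \texttt{FPI}, applied to $\mu X.\Phi^m$ and $\mu Y.\Psi^n$. By soundness both premises are valid. If the conclusion had a witness, its first state would satisfy $P_\Gamma$ and hence $I$. The second premise would then show that $(m,n)$ aligns. So there is no witness.
\end{itemize}
The end sequent is plain. As $\Phi$ has disjuncts $uX$ and $v$ with $u,v$ non-empty and free of $X$, the traces of the words $u^jv$ are witnesses of unbounded length. This is a contradiction.

The last claim of the theorem now follows from Corollary~\ref{cor:tail}. \qed

\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

Let $\Phi=C\lor AX$ and $\Psi=D\lor BX$, and fix $u\in A$. For $w\in B^i$ we have two cancellation laws:
\begin{enumerate}
\item[(C1)] If $wv\in B^j$, then $j\geq i$ and $v\in B^{j-i}$.
\item[(C2)] If $wv\in B^jD$ and $v$ is non-empty, then $j\geq i$ and $v\in B^{j-i}D$.
\end{enumerate}
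Both follow by induction on $i$. Let $i\geq1$. The case $j=0$ is impossible: in (C1) because $w$ is non-empty, and in (C2) because the first factor of $w$ would be a proper prefix of a word of $D$. For $j\geq1$, one of the first factors of the two factorizations is a prefix of the other. By determinism they are equal and can be cancelled.

\paragraph{All Aligning Pairs Are Multiples of One.}
Let $(m,n)$ satisfy \eqref{eq:tail}, and let $m_0\geq1$ be least with $A^{m_0}\subseteq B^*$. If $A^l\subseteq B^*$ and $l\geq m_0$, then cancelling $u^{m_0}$ gives $A^{l-m_0}\subseteq B^*$. Hence $m=km_0$ for some $k\geq1$. If $w\in A^{m_0}$ lies in $B^j$, then $w^k\in B^{kj}\cap B^n$, so $kj=n$ by (C1). Thus $n_0=n/k$ is an integer with $A^{m_0}\subseteq B^{n_0}$. It is the number of factors of $u^{m_0}$ over $B$, so it does not depend on $(m,n)$.

For $v\in A^{<m_0}C$ we have $u^{(k-1)m_0}v\in A^{<m}C\subseteq B^{<kn_0}D$. By (C2), $v\in B^{<n_0}D$. So $(m_0,n_0)$ aligns. Conversely, all its positive multiples align by Lemma~\ref{lem:words} and the monotonicity of substitution.

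\paragraph{Bounds.}
For $0\leq i<m_0$, the word $u^i$ is a prefix of $u^{m_0}\in B^*$. So $u^i=w_ir_i$, where $w_i\in B^*$ and $r_i$ is a proper, possibly empty, prefix of a word of $B$. Suppose $r_i=r_j$ with $i<j<m_0$. Cancelling $w_j$ from $u^{m_0}$ gives $r_ju^{m_0-j}\in B^*$, and therefore
\[
u^{m_0-(j-i)}=w_i\,r_j\,u^{m_0-j}\in B^*\enspace.
\]
Cancelling this word from $u^{m_0-(j-i)}A^{j-i}\subseteq B^*$ gives $A^{j-i}\subseteq B^*$, against the minimality of $m_0$. So the $r_i$ are distinct and $m_0\leq|\Psi|$. Also $n_0\leq|u^{m_0}|\leq|\Phi|\,|\Psi|$.

\paragraph{Algorithm.}
It remains to test \eqref{eq:tail} for the polynomially many pairs within these bounds and to return the least that passes. The languages $A^m$ and $A^{<m}C$ have non-deterministic automata of polynomial size. The languages $B^n$ and $B^{<n}D$ have deterministic ones. Such an automaton cuts off words of $B$ as soon as they are complete. It stores their number, the remainder read since the last cut, and whether the last word cut off is also in $D$. It rejects when the number exceeds $n$ or the remainder is not a prefix of a word of $B\cup D$. Since no word of $D$ has a proper prefix in $B$, the final factor from $D$ is either the remainder or, if the remainder is empty, the last word cut off. So the stored data determine membership. Inclusion of a non-deterministic automaton in a deterministic one can be tested in polynomial time. \qed

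\end{document}
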